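# ON SATURATION OF UNBIASED ESTIMATORS IN SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Sparse Bayesian Learning (SBL), the Cramér-Rao Bound (CRB) for a zero hyper-parameter can vanish as the number of measurements grows. This paper asks whether the error of any one unbiased estimator can vanish with it. For a real $M\times N$ dictionary and a single measurement vector, we show that all sign-invariant unbiased estimators are *polynomials* if and only if the columns of the dictionary permit *phase retrieval*. An analogous criterion holds for complex dictionaries. For almost every sufficiently redundant dictionary, the largest possible degree is of order $M^2/N$. Under this criterion, every unbiased estimator saturates on the zero elements as soon as two sources are active, and we compute the best high-SNR saturation level exactly. For a range of Gaussian dictionaries with $N$ proportional to $M^2$, the CRB tends to zero as $M\to\infty$, while the error of every unbiased estimator stays bounded away from zero at some power in a fixed interval.

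*Index Terms*— Sparse Bayesian Learning, Cramér-Rao Bounds, unbiased estimation, phase retrieval, variance components.

## 1. INTRODUCTION

Sparse Bayesian Learning [1] models a measurement $y\in\mathbb F^M$, with $\mathbb F=\mathbb R$ or $\mathbb C$, as

$$y=Ax+w. \tag{1}$$

Here $A=[a_1,\dots,a_N]$ is a known dictionary and $w$ is noise. The entries of $x$ are independent Gaussian variables whose variances form a sparse vector $p$ of hyper-parameters.

Koochakzadeh and Pal [2] proved that the CRB for a nonzero element of $p$ always *saturates*, meaning that it stays bounded away from zero as $M\to\infty$. For zero elements and unnormalized dictionaries, they gave a condition for saturation when the sparsity $K$ is at least $M$. For $K<M$, the CRB in their simulations kept decreasing. This suggests that accurate unbiased estimation of the zero elements is possible when $K<M$.

However, the estimator that attains the CRB at a given $p$ depends on $p$, and in particular on its support. Can an unbiased estimator that is not told the support also avoid saturation? We show that for a large class of dictionaries it cannot. For these dictionaries, unbiasedness leaves only a finite-dimensional family of polynomials to choose from, and these cannot adapt to the support.

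**Related Work.** The CRB for $p$ was derived in [3, 4]. Barankin-type bounds appear in [5], for orthogonal components and under the weaker requirement of unbiasedness on sparse vectors only. All of these bounds concern one parameter value at a time. In our setting no such bound can exceed the CRB, which Rao's quadratic estimator [6] attains at any prescribed point.

Completeness of variance component models was studied in [7], and unbiased estimation in incomplete exponential families in [8, 9]. To our knowledge, the connection with phase retrieval [10, 11] is new. Our degree bound concerns algebras generated by generic forms [12]. Related spanning problems for special systems of forms are treated in [13, 14].

**Notations.** We write $A_S$ for the columns indexed by $S$, and $1_S$ for the indicator vector of $S$. A dictionary has *full spark* if any $M$ of its columns are independent. We put $\eta=1/2$ for $\mathbb F=\mathbb R$ and $\eta=1$ for $\mathbb F=\mathbb C$. For spaces of polynomials, $\mathcal U\mathcal V$ is the span of all products and $\mathcal U^k$ is the $k$-fold product.

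## 2. STATISTICAL MODEL AND UNBIASED ESTIMATORS

Let $x\sim\mathbb F\mathcal N(0,\operatorname{diag}p)$ and $w\sim\mathbb F\mathcal N(0,\sigma^2I)$ be independent, with $\sigma>0$ known. Then $y$ has the centered Gaussian density $\phi_R$ with covariance

$$R=R(p)=\sum_jp_ja_ja_j^H+\sigma^2I.$$

We assume that $2\le M<N$, that $A$ has rank $M$, and that the matrices $a_ja_j^H$ are linearly independent. The last condition is equivalent to the existence of the CRB [4].

We call a real measurable function $h(y)$ an *unbiased estimator* of $p_i$ if it is integrable with $\mathbb E_ph=p_i$ for all $p$ in some nonempty open set $\Omega\subset(0,\infty)^N$. The set $\Omega$ may be arbitrarily small. The estimators that we construct are unbiased for all $p\ge0$.

We call $h$ *invariant* if $h(\omega y)=h(y)$ for all $\omega\in\mathbb F$ with $|\omega|=1$. Averaging over $\omega$ preserves the mean and cannot increase the mean squared error (MSE). Hence lower bounds need only be proved for invariant estimators.

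### 2.1. Review of Quadratic Estimators and the CRB

Let $\mathcal Q_i$ be the set of Hermitian $Q\in\mathbb F^{M\times M}$ with $a_j^HQa_j=\delta_{ij}$ for all $j$. For $Q\in\mathcal Q_i$, the estimator $h_Q=y^HQy-\sigma^2\operatorname{tr}Q$ is unbiased and has variance $\eta^{-1}\operatorname{tr}(QRQR)$. For $B\succeq0$, define

$$c_i(B)=\eta^{-1}\min_{Q\in\mathcal Q_i}\operatorname{tr}(QBQB). \tag{2}$$

The Fisher information is $\eta$ times the Gram matrix of the matrices $R^{-1/2}a_ja_j^HR^{-1/2}$. By the minimum-norm formula, its inverse $C(p)$ satisfies $[C(p)]_{ii}=c_i(R)$. For $B\succ0$, the Cauchy-Schwarz inequality applied to $a_i^HQa_i=1$ gives, as in [2],

$$c_i(B)\ge\eta^{-1}(a_i^HB^{-1}a_i)^{-2}. \tag{3}$$

For an upper bound, let $p$ have support $S$, with $i\notin S$ and $|S|=K<M$. Let $V$ have $M-K$ orthonormal columns orthogonal to $A_S$, and put $b_j=V^Ha_j$. Let $\Delta_S$ be the squared Frobenius distance from $b_ib_i^H$ to the span of the other $b_jb_j^H$. Matrices of the form $Q=V\tilde QV^H$ satisfy $QR=\sigma^2Q$. Restricting (2) to them gives

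$$[C(p)]_{ii}\le\eta^{-1}\sigma^4/\Delta_S. \tag{4}$$

The Hermitian matrices of size $M-K$ have dimension at least $\eta(M-K)^2$ and are spanned by rank-one matrices. So if $N\le\eta(M-K)^2$, then $\Delta_S>0$ for almost every $A$. In that case the CRB for a zero element stays bounded however strong the sources are.

## 3. STRUCTURE OF UNBIASED ESTIMATORS

Let $\mathcal P_k$ be the complex vector space of invariant homogeneous polynomials of degree $2k$ on $\mathbb F^M$. These are all forms of degree $2k$ if $\mathbb F=\mathbb R$, and the forms of bidegree $(k,k)$ in $(\xi,\bar\xi)$ if $\mathbb F=\mathbb C$. Put

$$q_j(\xi)=|a_j^H\xi|^2,\qquad\mathcal U=\operatorname{span}\{q_1,\dots,q_N\}\subset\mathcal P_1.$$

Let $D$ be the least integer $D\ge1$ such that $\mathcal U^k=\mathcal P_k$ for all $k>D$, with $D=\infty$ if there is none. We establish two facts.

**(i) Form of the Estimators:** All invariant unbiased estimators are polynomials exactly when $D<\infty$, and this is a phase retrieval condition on $A$.

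**(ii) Degree of the Estimators:** The largest degree is $2D$, which is of order $M^2/N$ for almost every sufficiently redundant dictionary.

### 3.1. Polynomial Estimators and Phase Retrieval

For a polynomial $f$ in the real coordinates of $\mathbb F^M$, let $f(\partial)$ be the corresponding differential operator. The bilinear pairing $\langle f,g\rangle=(f(\partial)g)(0)$ is nondegenerate on $\mathcal P_k$, since $\langle\bar f,f\rangle>0$ for $f\ne0$. The symbol $\perp$ refers to this pairing.

**Lemma 1.** *Let $D<\infty$. Up to null sets, the invariant unbiased estimators of $p_i$ are exactly the polynomials $h$ such that*

$$\mathbb E_w\,h(z+w)=z^HQz+\sum_{k=2}^Dg_k(z), \tag{5}$$

*where $Q\in\mathcal Q_i$ and each $g_k\in\mathcal P_k$ is real-valued with $g_k\perp\mathcal U^k$. Their largest degree is $2D$.*

*Proof.* The characteristic function of $\phi_R$ is $\exp(-r(\xi)/(4\eta))$, where $r(\xi)=\xi^HR\xi$. Therefore

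$$\partial_{p_j}\phi_R=(4\eta)^{-1}q_j(\partial)\phi_R. \tag{6}$$

Also, convolution with $\phi_R$ acts on polynomials as $\exp(r(\partial)/(4\eta))$. This is a degree-preserving bijection of the real invariant polynomials.

Let $h$ be invariant and unbiased. Fix $p^0\in\Omega$ and put $R_0=R(p^0)$. Increasing all entries of $p^0$ slightly keeps it in $\Omega$ and, since $A$ has rank $M$, gives a covariance $R\succ R_0$. Hence

$$\int|h(y)|\,\phi_{R_0}(y)\,e^{\delta\|y\|^2}dy<\infty$$

for some $\delta>0$. This justifies differentiation under the integral near $p^0$. It also shows that $\tilde g=h*\phi_{R_0}$ extends to an entire function of the real coordinates. By invariance, its Taylor series is $\sum_k\tilde g_k$ with $\tilde g_k\in\mathcal P_k$.

Since $\mathbb E_ph$ is linear on $\Omega$, equation (6) gives, for $k\ge2$,

$$0=\partial_{p_{j_1}}\cdots\partial_{p_{j_k}}\mathbb E_ph\big|_{p^0}=(4\eta)^{-k}\langle q_{j_1}\cdots q_{j_k},\tilde g_k\rangle.$$

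Thus $\tilde g_k\perp\mathcal U^k$, and so $\tilde g_k=0$ for $k>D$. Choose the polynomial $\tilde h$ with $\tilde h*\phi_{R_0}=\tilde g$. The two-sided Laplace transform of $(h-\tilde h)\phi_{R_0}$ then vanishes identically, so $h=\tilde h$ almost everywhere.

Now let $h$ be any real invariant polynomial, and write $\mathbb E_wh(z+w)=\sum_kg_k(z)$ with $g_k\in\mathcal P_k$ and $g_1=z^HQz$. Then

$$\mathbb E_ph=g_0+\sum_jp_j\,a_j^HQa_j+\sum_{k\ge2}\frac{\big\langle(\sum_jp_jq_j)^k,g_k\big\rangle}{k!\,(4\eta)^k}.$$

This equals $p_i$ on an open set exactly when (5) holds. Finally, if $D\ge2$, then $\mathcal U^D$ is a proper subspace closed under conjugation, so a real nonzero $g_D\perp\mathcal U^D$ exists. □

Let $\mathcal Z$ be the space of complex symmetric $M\times M$ matrices if $\mathbb F=\mathbb R$, and of all complex $M\times M$ matrices if $\mathbb F=\mathbb C$. We call $A$ *separating* if no $Z\in\mathcal Z$ of rank one or two satisfies $a_j^HZa_j=0$ for all $j$.

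**Theorem 1.** *For each $i$, the following are equivalent:*

*(a) $A$ is separating.*

*(b) $D<\infty$.*

*(c) Every invariant unbiased estimator of $p_i$ equals a polynomial almost everywhere.*

*Proof.* (a)⇒(b). Let $X\subset\mathbb P(\mathcal Z)$ be the smooth projective variety of rank-one matrices, which is a Veronese or Segre variety. The substitution $Z=\xi\xi^H$ identifies its homogeneous coordinate ring with $\bigoplus_k\mathcal P_k$, and sends $a_j^HZa_j$ to $q_j$.

All secant and tangent lines of $X$ consist of matrices of rank at most two. By (a), they miss the center of the projection $Z\mapsto(a_j^HZa_j)_j$. The projection therefore separates points and tangent vectors, and is a closed embedding $X\to\mathbb P^{N-1}$ [15, II.7.3].

By Serre's vanishing theorem [15, III.5.2], applied to the ideal sheaf of the image, the restriction map

$$H^0(\mathbb P^{N-1},\mathcal O(k))\to H^0(X,\mathcal O_X(k))$$

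is onto for all large $k$. Its image is $\mathcal U^k$, and its target contains $\mathcal P_k$. Hence $\mathcal U^k=\mathcal P_k$ for all large $k$.

(b)⇒(c). This is Lemma 1.

(c)⇒(a). If $A$ is not separating, there are distinct $Z_1,Z_2\in\mathcal Z$ of rank at most one with $a_j^HZ_1a_j=a_j^HZ_2a_j$ for all $j$. Wick's formula gives

$$\mathbb E_p(y^HZ_ly)^k=\tau_k\,(\operatorname{tr}RZ_l)^k,$$

where $\tau_k=(2k-1)!!$ for $\mathbb F=\mathbb R$ and $\tau_k=k!$ for $\mathbb F=\mathbb C$. The series $\psi(s)=\sum_ks^k/(k!\tau_k)$ is dominated by $e^{2\sqrt{|s|}}$, so $\mathbb E_p\psi(y^HZ_ly)=e^{\operatorname{tr}RZ_l}$. Consequently,

$$u(y)=e^{-\sigma^2\operatorname{tr}Z_1}\psi(y^HZ_1y)-e^{-\sigma^2\operatorname{tr}Z_2}\psi(y^HZ_2y)$$

has mean zero for every $p$.

If $u$ were a polynomial, its terms of degrees $2k$ and $2k+2$ would both vanish for large $k$. This forces $y^HZ_1y=y^HZ_2y$ for all $y$, hence $Z_1=Z_2$, a contradiction. So one of $h_Q+\operatorname{Re}u$ and $h_Q+\operatorname{Im}u$ violates (c). □

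**Remark 1.** *For $\mathbb F=\mathbb R$, the matrices of rank one or two in $\mathcal Z$ are $Z=uv^T+vu^T$ with nonzero $u,v\in\mathbb C^M$, and $a_j^TZa_j=2(a_j^Tu)(a_j^Tv)$. So $A$ is separating exactly when, in every partition of its columns into two sets, one set spans $\mathbb R^M$. By [10], this holds exactly when the magnitudes $|a_j^T\xi|$ determine every $\xi\in\mathbb R^M$ up to sign. A full spark real dictionary is therefore separating if and only if $N\ge2M-1$.*

**Remark 2.** *For $\mathbb F=\mathbb C$, the matrices of rank at most two form a cone of dimension $4M-4$. Each equation $a_j^HZa_j=0$ lowers the dimension by at most one, and by exactly one for almost every $a_j$, until zero is reached. So no dictionary is separating when $N<4M-4$, and almost every dictionary is when $N\ge4M-4$. This is the dimension count behind [11].*

### 3.2. Degree of the Estimators

Serre's theorem gives no rate, and we will need one in order to let $M\to\infty$. The constants below are not optimized.

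**Theorem 2.** *Every dictionary satisfies $D\ge\lfloor M^2/(22N)\rfloor$. If $N\ge1600M$, then almost every dictionary satisfies $D\le51200\,M^2/N$.*

*Proof.* For $1\le k\le M^2/(22N)$, we have $k\le N$ and

$$\dim\mathcal U^k\le\binom{N+k-1}{k}\le\Big(\frac{2eN}{k}\Big)^k<\Big(\frac M{2k}\Big)^{2k}\le\dim\mathcal P_k.$$

This proves the lower bound.

For the upper bound, put $r=\lfloor N/(1600M)\rfloor$ and $m=\lceil M/r\rceil$. Since $N\le M^2$, we have $m\le2M/r$. Therefore $800mr^2\le N$ and $8m\le51200M^2/N$.

For each $k$, the equality $\mathcal U^k=\mathcal P_k$ says that a matrix whose entries are polynomials in the real coordinates of $A$ has full row rank. If it holds for one $A$, it holds for almost every $A$. So it suffices to find one list of at most $800mr^2$ columns for which $\mathcal U^k=\mathcal P_k$ for all $k\ge8m$.

*Step 1: Interpolation.* For $u\in\mathbb R$ and $1\le\mu\le r$, define the linear form

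$$\lambda_\mu(u)=\sum_{s=0}^{m-1}u^s\,\xi_{(\mu-1)m+s+1},$$

where coordinates beyond $M$ are zero. Call $\lambda_\mu(u)$ a *left factor* at $u$, and its conjugate a *right factor* at $u$. The two coincide when $\mathbb F=\mathbb R$. Call $\lambda_\mu(u)\bar\lambda_\nu(u)$ a *pair* at $u$, and let $\mathcal V$ be the span of all pairs.

By Lagrange interpolation in $u$, a factor is a linear combination of factors of the same kind at any $m$ prescribed points. Likewise, a pair is a combination of pairs at any $2m-1$ prescribed points. To *move* a factor or a pair means to expand it in this way and then treat each term separately.

The space $\mathcal P_l$ is spanned by products of $l$ left and $l$ right factors. If $l\ge m$, move $m$ left factors one after another to distinct points, and then move one right factor to these points. Every resulting term contains a pair. Hence $\mathcal P_l=\mathcal V\mathcal P_{l-1}$, and

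$$\mathcal P_k=\mathcal V^{k-m}\mathcal P_m,\qquad k\ge m. \tag{7}$$

*Step 2: The dictionary.* There is a graph on $\{1,\dots,7m\}$, with at most $200m$ edges, in which any two disjoint sets of $m$ vertices are joined by an edge. Indeed, $200m$ independent uniform ordered pairs of vertices fail to have this property with probability at most $3^{7m}(1-2/49)^{200m}<1$.

For each edge $uv$, let $E$ be the $\mathbb F$-span of the $2r$ left factors at $u$ and $v$. By polarization, the span of the products $\ell\bar\ell'$, with $\ell,\ell'\in E$, is spanned by at most $4r^2$ forms $|\ell|^2=|a^H\xi|^2$. Take these vectors $a$ as columns, giving at most $800mr^2$ in total.

Then $\mathcal U$ contains every product of a left and a right factor at adjacent vertices. It also contains all pairs at non-isolated vertices. Fewer than $m$ vertices are isolated, so interpolation gives $\mathcal V\subset\mathcal U$.

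*Step 3: Short paths.* We use a standard argument for extracting an expander (see [16]). Let $\Gamma(Y)$ denote $Y$ together with its neighbors. Given a set $O$ of $5m$ vertices, choose a largest, possibly empty, $Y\subset O$ with

$$|Y|\le2m,\qquad|\Gamma(Y)\cap O|\le2|Y|.$$

If $|Y|\ge m$, then fewer than $m$ vertices lie outside $\Gamma(Y)$, so $|\Gamma(Y)\cap O|>4m$, a contradiction. Thus $|Y|<m$, and $O'=O\setminus Y$ has more than $4m$ vertices.

Every nonempty $W\subset O'$ with $|W|\le m$ satisfies $|\Gamma(W)\cap O'|>2|W|$, since otherwise $Y\cup W$ would contradict the choice of $Y$. Hence, from any set of $l$ vertices of $O'$, with $1\le l\le m$, at least $m$ vertices can be reached by paths in $O'$ of length at most

$$\rho_l=\lceil\log_2(m/l)\rceil.$$

*Step 4: Matching the remaining factors.* We claim that

$$\mathcal V^n\mathcal P_l\subset\mathcal U^{\rho_l+1}\,\mathcal V^{n-\rho_l}\,\mathcal P_{l-1},\qquad1\le l\le m,\quad n\ge5m. \tag{8}$$

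Take a product of $n$ pairs, $l$ left factors and $l$ right factors. Move $5m$ of the pairs, one after another, to distinct vertices. This is possible because at least $2m$ vertices are always free. Let $O$ be the set of occupied vertices.

Next move the $l$ left factors to distinct vertices of $O'$. Then move one right factor to the $m$ reachable vertices given by Step 3. In each term there is now a simple path $u_0,\dots,u_s$ in $O'$, with $s\le\rho_l$, from a left factor to this right factor.

If $s=0$, these two factors form a pair. Otherwise, multiply them by the $s-1$ pairs at the interior vertices and regroup the result, with subscripts suppressed, as

$$\prod_{j=1}^s\lambda(u_{j-1})\bar\lambda(u_j)\in\mathcal U^s.$$

Since $\mathcal V\subset\mathcal U$, both cases give (8).

Finally,

$$\sum_{l=1}^m\rho_l=\sum_{j\ge0}\#\{l\ge1:l<m2^{-j}\}\le2m.$$

For $k\ge8m$, we may therefore start from (7) and apply (8) for $l=m,\dots,1$, with at least $5m$ pairs available throughout. This yields $\mathcal P_k\subset\mathcal U^k$. □

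## 4. SATURATION OF UNBIASED ESTIMATORS

Fix $i$ and $2\le K\le N-1$. Let $\operatorname{avg}_S$ denote the average over all $K$-element supports that do not contain $i$. When each active source has power $t$, the average MSE on the zero element $p_i$ is

$$\mathcal E_h(t)=\operatorname{avg}_S\mathbb E_{t1_S}\,h^2.$$

The estimator may depend on $A$, $\sigma$ and $K$, but not on $S$ or $t$. We say that it saturates at high SNR if its relative error $\mathcal E_h(t)/t^2$ stays bounded away from zero as $t\to\infty$.

### 4.1. The Saturation Level for Zero Elements

Define

$$B_i=\sum_{j\ne i}a_ja_j^H,\qquad\Phi_i=\frac{K(K-1)}{(N-1)(N-2)}\,c_i(B_i).$$

Note that $c_i(B_i)$ is the noiseless CRB of the problem in which *all* other columns are active with unit power.

**Theorem 3.** *Let $A$ be separating. Then $\Phi_i>0$, and the minimum over all unbiased estimators of $p_i$ satisfies*

$$\min_h\ \liminf_{t\to\infty}\frac{\mathcal E_h(t)}{t^2}=\Phi_i. \tag{9}$$

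*Moreover, for every $\sigma>0$, every $T>0$ and every unbiased $h$,*

$$\sup_{0<t\le T}\mathcal E_h(t)\ge\frac{T^2\,\Phi_i}{4D^4}. \tag{10}$$

*Proof.* Suppose that $B_i$ is singular. Choose $u\ne0$ orthogonal to all $a_j$ with $j\ne i$, and $u'\ne0$ orthogonal to $a_i$. Then $uu'^T+u'u^T$ in the real case, or $uu'^H$ in the complex case, contradicts separation. Hence $B_i\succ0$, and (3) gives $\Phi_i>0$.

We may assume that $h$ is invariant. By Theorem 1 and Lemma 1, it satisfies (5). Choose $S$ uniformly and put $v=\sum_{j\in S}\zeta_ja_j$, with independent standard Gaussian $\zeta_j$, so that $y=\sqrt t\,v+w$. Define

$$F(t)=\mathbb E_w\,h(\sqrt t\,v+w)=t\,v^HQv+\sum_{k=2}^Dt^kg_k(v).$$

This is a polynomial in $t$ with coefficients in the Hilbert space of square-integrable functions of $(S,\zeta)$. By Jensen's inequality, $\mathcal E_h(t)\ge\|F(t)\|^2$.

Since $a_j^HQa_j=0$ for $j\ne i$, the form $v^HQv$ has mean zero given $S$, and only off-diagonal terms contribute to its variance. Therefore

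$$\begin{aligned}\|F'(0)\|^2&=\eta^{-1}\operatorname{avg}_S\sum_{j,l\in S}|a_j^HQa_l|^2\\&=\eta^{-1}\frac{K(K-1)}{(N-1)(N-2)}\operatorname{tr}(QB_iQB_i)\ \ge\ \Phi_i.\end{aligned} \tag{11}$$

Either $F$ is linear, in which case $\|F(t)\|/t=\|F'(0)\|$, or $\|F(t)\|/t\to\infty$. This gives the lower bound in (9). If $Q$ attains $c_i(B_i)$, then $\mathcal E_{h_Q}(t)=t^2\Phi_i+O(t)$, which gives equality.

For (10) we use A. A. Markov's inequality [17, Thm. 5.1.8]: a real polynomial $f$ of degree at most $D$ satisfies $|f'(0)|\le(2D^2/T)\max_{[0,T]}|f|$. Applying it to the inner product of $F(t)$ with $F'(0)/\|F'(0)\|$ gives

$$\max_{[0,T]}\|F\|\ge\frac{T\,\|F'(0)\|}{2D^2}.$$

Together with (11), this proves (10). □

**Remark 3.** *Let $A_{-i}$ be $A$ without its $i$th column. By (3),*

$$\Phi_i\ge\eta^{-1}\frac{K(K-1)}{(N-1)(N-2)}\cdot\frac{\sigma_{\min}^4(A_{-i})}{\|a_i\|^4}.$$

*This has the form of the bound $(B_{z2})$ in [2]. The active sub-dictionary is replaced by all the other columns, and the condition $K\ge M$ by $K\ge2$. Whenever the bound (4) is finite for all $S$, the ratio of the MSE to the CRB grows at least as $t^2$.*

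### 4.2. Unnormalized Gaussian Dictionaries, and $M\to\infty$

We now return to the asymptotics of [2], in which the powers stay bounded and the dictionary grows.

**Theorem 4.** *Let $A$ have i.i.d. standard Gaussian entries in $\mathbb F$, with $N\ge2M-1$ in the real case and $N\ge4M-4$ in the complex case. Fix $\sigma,T>0$. Let $M\to\infty$ with*

$$K/M\to\kappa\in(0,1),\qquad N/M\to\beta\in[2,\infty],\qquad N/M^2\to\alpha<\eta(1-\kappa)^2.$$

*(a) The CRB vanishes: $\sup_{0<t\le T}\operatorname{avg}_S[C(t1_S)]_{ii}\to0$ in probability.*

*(b) The level in (9) satisfies $\Phi_i\ge\eta^{-1}\kappa^2(1-1/\beta)^2-o_P(1)$.*

*(c) If $\alpha>0$, then with probability tending to one, every unbiased estimator of $p_i$ satisfies*

$$\sup_{0<t\le T}\mathcal E_h(t)\ge c\,\alpha^4\kappa^2T^2,$$

*where $c>0$ is an absolute constant.*

*Proof.* For large $M$, the dictionary almost surely satisfies the assumptions of Section 2 and is separating.

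(a) Fix $S$ and condition on all columns except $a_i$. Then $b_i$ is standard Gaussian, and

$$\Delta_S=\sum_s(b_i^HE_sb_i)^2,$$

where the $E_s$ form an orthonormal basis of the Hermitian matrices orthogonal to the other $b_jb_j^H$. There are at least $\eta(M-K)^2-N\ge\delta M^2$ terms, for a fixed $\delta>0$. Each term has mean at least one.

The Carbery-Wright inequality [18] states that a polynomial $f\not\equiv0$ of degree at most four in standard Gaussian variables satisfies $\mathbb P(|f|\le\epsilon\,\mathbb E|f|)\le c_0\epsilon^{1/4}$, with $c_0$ absolute. Hence

$$\mathbb P(\Delta_S\le\epsilon\delta M^2)\le c_0\epsilon^{1/4}. \tag{12}$$

Put $\gamma_S=\sup_{t\le T}[C(t1_S)]_{ii}$. By (4) and (12), $\mathbb P(\gamma_S>1/M)\to0$ uniformly in $S$. So the fraction $\theta$ of supports with $\gamma_S>1/M$ tends to zero in probability.

The bound (12) also holds for $S=\emptyset$. This provides $Q_0\in\mathcal Q_i$ with $\|Q_0\|_F^2=1/\Delta_\emptyset=O_P(M^{-2})$. By (2),

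$$\gamma_S\le\eta^{-1}\|Q_0\|_F^2\,(T\|A_S\|^2+\sigma^2)^2.$$

Since $\mathbb E\|A_S\|^8=O(M^4)$, we get $\operatorname{avg}_S\gamma_S^2=O_P(1)$. Therefore

$$\operatorname{avg}_S\gamma_S\le1/M+\big(\theta\operatorname{avg}_S\gamma_S^2\big)^{1/2}=o_P(1).$$

(b) The matrix $B_i$ is Wishart with $N-1$ degrees of freedom and is independent of $a_i$. So $\|a_i\|^2/(a_i^HB_i^{-1}a_i)$ is distributed as the squared norm of a standard Gaussian vector in $\mathbb F^{N-M}$. Thus

$$(a_i^HB_i^{-1}a_i)^{-1}=(1+o_P(1))\frac{N-M}{M},$$

and (3) gives the claim.

(c) Here $\beta=\infty$, and Theorem 2 gives $D\le(51200+o(1))/\alpha$ almost surely. Insert this and (b) into (10). □

**Remark 4.** *Setting 2 of [2] has $N=4M$ and $K=\lfloor M/4\rfloor$. Part (a) confirms the decay of the CRB observed there. By part (b), for a real dictionary and one measurement vector, every unbiased estimator nevertheless has high-SNR relative error at least $9/128-o_P(1)$.*

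### 4.3. Two Ways to Avoid Saturation

Both the size of the dictionary and the use of a single measurement vector matter in Theorem 3. The constructions below use sample splitting, and the known device of adding and subtracting artificial noise (see [19]).

**Proposition 1.** *Let $A$ have full spark and let $K<M$. An unbiased estimator with $\mathcal E_h(t)=o(t^2)$ exists in each of the following cases.*

*(a) $N\le2M-K-1$.*

*(b) Two independent measurement vectors are available, and $[C(t1_S)]_{ii}=o(t^2)$ for every $K$-element support $S\not\ni i$.*

*Proof.* (a) Partition the indices other than $i$ into $I_1$ and $I_2$, with $|I_1|\le M-K-1$ and $|I_2|\le M-1$. For each set $L\not\ni i$ with $|L|<M$, choose $d_L$ with $d_L^Ha_i=1$ and $d_L^HA_L=0$.

Call $L$ admissible if it consists of $I_1$ and at most $K-1$ elements of $I_2$. Let $L(y)$ be the admissible set for which the range of $A_{L\cup\{i\}}$ is nearest to $y$, with ties broken in a fixed order. Put $f(y)=d_{L(y)}^Hy$. This function is odd, homogeneous of degree one, and $O(\|y\|)$.

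With $w'$ an independent copy of $w$, define

$$h(y)=\mathbb E_{w'}\operatorname{Re}\Big[\,\overline{d_{I_2}^H(y-w')}\;f(y+w')\Big].$$

Shifting $y$ along $a_j$, for $j\in I_1\cup\{i\}$, does not change $L(y)$. Hence

$$\begin{aligned}d_{I_2}^H(y-w')&=x_i+d_{I_2}^H(A_{I_1}x_{I_1}+w-w'),\\f(y+w')&=x_i+f(A_{I_2}x_{I_2}+w+w').\end{aligned}$$

The two remainders and $x_i$ are centered and mutually independent, so $\mathbb E_ph=p_i$.

Now let $y=\sqrt t\,v+w$ as before, and divide both factors by $\sqrt t$. If $S\subset I_2$, the first factor tends to zero.

Otherwise $I_1\cup S$ is admissible. Every admissible $L$ has $|L\cup\{i\}|<M$. By full spark, $v$ almost surely lies outside the range of $A_{L\cup\{i\}}$ unless $S\subset L$. So $S\subset L(y+w')$ for large $t$, and the second factor tends to zero. In both cases, Jensen's inequality and dominated convergence give $\mathbb E_{t1_S}h^2=o(t^2)$.

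(b) By (2), $t^2c_i(A_SA_S^H)\le[C(t1_S)]_{ii}$. So for each $S$ there is $Q_S\in\mathcal Q_i$ with $A_S^HQ_SA_S=0$.

Let $\hat S$ be the $K$-element set not containing $i$ whose column span is nearest to $y_1$, and use the estimator $h_{Q_{\hat S}}(y_2)$. It is unbiased conditionally on $y_1$. Its conditional MSE is $O(t)$ if $\hat S=S$, and $O(t^2)$ otherwise. By full spark, $\mathbb P(\hat S\ne S)\to0$ as $t\to\infty$. □

**Remark 5.** *For full spark real dictionaries, high-SNR saturation is thus avoidable when $N\le2M-K-1$ and unavoidable when $N\ge2M-1$. Also, a second measurement vector only halves the CRB, yet in case (b) it removes the high-SNR saturation entirely.*

## 5. CONCLUSION

We described all invariant unbiased estimators of an SBL hyper-parameter for separating dictionaries, which in the real case are those that permit phase retrieval. They are polynomials of bounded degree, and they saturate on the zero elements even when the CRB does not. Their best high-SNR level is a multiple of the CRB of the problem in which all other columns are active.

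Two questions remain open. The first is the exact location of the high-SNR transition between $N=2M-K-1$ and the separation threshold. The second is how much of the factor $D^{-4}$ in (10) is necessary. Because of this factor, our proof of saturation at bounded power as $M\to\infty$ requires $N$ to be proportional to $M^2$.
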